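# Exact simulation and simultaneous likelihood estimation for discretely observed elliptic diffusions with delay

Claude

*Autonomous unpublished manuscript*

**Summary.** The simultaneous acceptance method of Beskos, Papaspiliopoulos, Roberts and Fearnhead gives a bounded, non-negative and unbiased estimator of the likelihood function for a class of scalar Markov diffusions. We construct such an estimator, with finite expected cost, for multivariate non-Markov diffusions whose drift and diffusion matrix both depend on the past through discrete or distributed delays. We assume that the coefficients are bounded, that the diffusion matrix is uniformly elliptic and Hölder continuous in the present state, and that the delays are bounded away from 0. The dependence on time and on the past need only be measurable. If the parameter set is compact, the coefficients are uniformly continuous in the parameter and the delays do not involve it, one random element yields the estimator for all parameter values as a continuous function. The method rests on an exact algorithm which reveals a path at adaptively chosen times. Its number of steps has an exponential tail, and has mean linear in the time horizon when the delays enter only the drift.

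*Keywords:* Exact simulation; Monte Carlo maximum likelihood; Non-Markov diffusion; Parametrix; Retrospective sampling; Stochastic delay equation

## 1. Introduction

Many systems that evolve in continuous time respond to their own past. Examples are gene regulation with a transcription lag, populations with a maturation time, and asset prices whose volatility reflects earlier returns. A standard model is the stochastic delay equation

$$\mathrm dX_s=b(s,X_s,X;\theta)\,\mathrm ds+a^{1/2}(s,X_s,X;\theta)\,\mathrm dB_s, \tag{1}$$

where $X_s\in\mathbf R^d$, $B$ is a Brownian motion, $\theta\in\Theta$ and the third argument of each coefficient stands for earlier values of the path. Suppose that values $y_1,\dots,y_n$ are observed at times $0<t_1<\dots<t_n$. The likelihood $L(\theta)$ is their joint density. Since $X$ is not Markov, it is not a product of transition densities, and it depends on the whole unobserved path.

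Earlier work on this problem falls into three groups. The first treats Markov diffusions that can be reduced to unit variance and gradient drift. Beskos *et al.* (2006) estimated the transition density from the acceptance probability of the exact algorithm of Beskos and Roberts (2005). Their theorem 2 gives an estimator that is unbiased, non-negative, bounded and available for all $\theta$ from a single simulation. Beskos *et al.* (2009) extended it to drifts satisfying one-sided bounds, and proved continuity in $\theta$ and consistency of the maximizer.

The second group removes the reduction to unit variance. Randomized expansions give unbiased estimators with signed weights (Bally and Kohatsu-Higa, 2015; Henry-Labordère *et al.*, 2017; Fearnhead *et al.*, 2017). Blanchet and Zhang (2020) gave an exact sampler with infinite expected cost. The closest work to ours is Blanchet *et al.* (2026). They obtained exact samplers, bridges and bounded non-negative density estimators at finite expected cost, for uniformly elliptic Markov diffusions whose coefficients are bounded and have bounded continuous derivatives in time and space.

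The third group concerns delay equations themselves. Affine models have Gaussian likelihoods (Küchler and Sørensen, 2013), and non-linear models have been fitted by time discretization (Heron *et al.*, 2007). In their reply to the discussion, Beskos *et al.* (2006) observed that their algorithm covers non-Markov models only in special cases. We have found no exact method for a general non-linear class of equations (1).

This paper gives one. We assume bounded coefficients, a uniformly elliptic diffusion matrix that is Hölder continuous in $X_s$, and delays of at least $\tau>0$ (condition 1).

(a) A path can be revealed exactly at adaptively chosen times, in a number of steps with an exponential tail. If only the drift has memory, the mean number of steps is linear in the horizon and in the number of times requested (theorem 1).

(b) The likelihood has a bounded non-negative unbiased estimator with finite expected cost. For compact $\Theta$, coefficients uniformly continuous in $\theta$ and delays free of $\theta$ (condition 2), it can be generated simultaneously for all $\theta$ and is as smooth in $\theta$ as the coefficients are (theorem 2).

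We start from the classical method of steps (Mohammed, 1984): given its past, $X$ is a Markov diffusion for a further time $\tau$. Existing exact samplers cannot be applied to this conditional process. Its coefficients are rough in time, they may be integrals that can only be estimated, and they depend on a path which must itself be simulated.

Three constructions deal with this and with the dependence on $\theta$. The first is a non-negative estimator of a Gaussian density whose covariance is known only as an expectation. The second is a skeleton that can be refined at uniformly bounded expected cost, however the new times are chosen. The third turns a pointwise algorithm into a simultaneous one without losing boundedness. From Blanchet *et al.* (2026) we take the idea of dominating a randomized parametrix remainder on short transitions, and the midpoint recursion with a two-term Gaussian envelope that is used in Section 4.2.

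The restrictions matter. Unbounded drifts and delays that approach 0 are not covered. The constants are conservative, and no numerical performance is claimed.

Section 2 defines the model. Section 3 builds signed estimators for one short transition, Section 4 gives the exact algorithm and Section 5 the likelihood estimators. Section 6 concludes. Appendix A contains standard facts and Appendix B the proofs.

## 2. Diffusions with delay

The path is a known Borel function on $(-\infty,0]$. Let $\pi$ be the law of a random mark $v$ that we can simulate, and let $J\geqslant0$ be an integer. For a path $\omega$ the coefficients are

$$a(s,x,\omega;\theta)=\int A\{s,x,v,\omega(\ell_1),\dots,\omega(\ell_J);\theta\}\,\pi(\mathrm dv),$$

$$b(s,x,\omega;\theta)=\int \beta\{s,x,v,\omega(\ell'_1),\dots,\omega(\ell'_J);\theta\}\,\pi(\mathrm dv).$$

Here $\ell_j=\ell_j(s,v)$ and $\ell'_j=\ell'_j(s,x,v)$ are the *reading times*, so the delays in the drift may depend on the present state. The matrix $A$ is symmetric, and all the functions are Borel and can be evaluated.

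*Condition 1.* There are known positive constants $\lambda,\Lambda,K,\tau$ and $\alpha\in(0,1]$ such that, for all values of the arguments,

(a) $2\lambda I\leqslant A\leqslant(\Lambda-\lambda)I$ and $|\beta|\leqslant K$,

(b) $\|A(s,x,\cdot)-A(s,x',\cdot)\|\leqslant K|x-x'|^\alpha$ and

(c) all reading times are at most $s-\tau$.

Part (a) is ordinary boundedness and uniform ellipticity, written with a convenient margin. Under condition 1, equation (1) has a unique weak solution (Appendix A.1). The next condition is needed only for simultaneous estimation.

*Condition 2.* The set $\Theta\subset\mathbf R^p$ is compact. The law $\pi$, the reading times and the initial path do not depend on $\theta$. There is a known non-decreasing function $\varpi$ with $\varpi(0+)=0$ such that, uniformly in the other arguments,

$$\|A(\cdot;\theta)-A(\cdot;\theta')\|+|\beta(\cdot;\theta)-\beta(\cdot;\theta')|\leqslant\varpi(|\theta-\theta'|).$$

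We work with exact real arithmetic and elementary functions. A *step* is one of the following: a draw of a uniform, Gaussian or mark variable; an evaluation of $A$, $\beta$ or a reading time; or a request for a value of the path. Each step carries a bounded amount of arithmetic and at most one operation on an ordered list. A Poisson variable with value $N$ costs $N+1$ steps.

A random variable $N$ has an *exponential tail* if $P(N>l)\leqslant C\mathrm e^{-\varepsilon l}$ for all $l$. Unless we say otherwise, constants such as $C$ and $\varepsilon>0$ depend only on $d,J,\lambda,\Lambda,K$ and $\alpha$.

The case $J=0$ contains the diffusions of Blanchet *et al.* (2026). It also contains the class $\mathcal D_1$ of theorem 2 of Beskos *et al.* (2006), when $\Theta$ is compact and the dependence on $\theta$ is uniformly continuous. Indeed, their transformed process has unit variance and a drift $f$ with $f^2+f'$ bounded. This forces $f$ to be bounded, since otherwise the Riccati inequality $f'\leqslant C-f^2$ would make it explode. Subtracting the straight line through the transformed end points moves their dependence on $\theta$ into the drift.

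### 2.1. Example 1 (periodic drift with state-dependent delay)

For any Borel function $D\geqslant\tau$, the equation

$$\mathrm dX_s=\sin\{X_{s-D(X_s)}-\theta\}\,\mathrm ds+\mathrm dB_s,\qquad\theta\in[0,2\pi],$$

satisfies both conditions. Its memory is confined to the drift.

### 2.2. Example 2 (volatility with memory)

Let $d=1$ and $b=0$. For $\tau_1,\tau_2\geqslant\tau$ and a law $\pi$ on $[\tau,\infty)$, take

$$a=\theta_1+\theta_2\,\mathbb I[X_{s-\tau_1}>X_{s-\tau_2}]+\theta_3\int\min\{1,(X_s-X_{s-v})^2\}\,\pi(\mathrm dv).$$

Both conditions hold on compact subsets of $\{\theta_1>0,\ \theta_2\geqslant0,\ \theta_3\geqslant0\}$.

With commensurate constant delays, successive pieces of a path can be stacked into a Markov diffusion of higher dimension. That device does not apply to general state-dependent, incommensurate or distributed delays, as in these two examples.

## 3. Unbiased estimators for a short transition

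Until Section 4.4 we fix $\theta$ and the path up to some time $u$, and work on an interval $[u,u+h_*]$ with $h_*\leqslant\min(1,\tau)$. The coefficients are then fixed functions $a(s,x)$ and $b(s,x)$. We write $p$ for the transition density of the corresponding Markov diffusion.

A *draw* at time $s$ simulates a fresh mark and reads the fixed path. It gives a function $\hat A(\cdot)$ with mean $a(s,\cdot)$, or a vector $\hat\beta$ with mean $b(s,x)$. Different draws are independent.

An *edge* is a quadruple $e=(s,x;t,y)$ with $u\leqslant s<t\leqslant u+h_*$. We write

$$h=t-s,\qquad\zeta=\frac{y-x}{\sqrt h},\qquad\mathcal N_c(e)=(2\pi ch)^{-d/2}\exp\left(-\frac{|\zeta|^2}{2c}\right),$$

and set $\kappa=4\Lambda$, $G=\mathcal N_\kappa$, $\gamma=\alpha/4$ and $\delta=\lambda/(\Lambda-\lambda)$.

Let $\bar a=h^{-1}\int_s^ta(r,y)\,\mathrm dr$, and let $Z(e)$ be the $N(0,h\bar a)$ density at $y-x$. Define

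$$H(e)=\tfrac12\operatorname{tr}[\{a(s,x)-a(s,y)\}\nabla_x^2Z(e)]+b(s,x)^{\mathrm T}\nabla_xZ(e).$$

### 3.1. A Poisson estimator in the frequency domain

We cannot compute $\bar a$, so even $Z$ must be estimated. We apply the Poisson estimator (Wagner, 1988; Beskos *et al.*, 2006) to its Fourier transform. Draw $\xi$ from the $N(0,2I/\lambda)$ density $q$, and put

$$w=\xi+\frac{\mathrm i\zeta}{2\Lambda},\qquad\mu=\tfrac12(\Lambda-\lambda)|w|^2.$$

Let $N\sim\mathrm{Po}(\mu)$. Let $\hat A_1,\dots,\hat A_N$ be draws at independent uniform times in $(s,t)$, evaluated at $y$. Set

$$F_j=\frac{w^{\mathrm T}(\Lambda I-\hat A_j)w}{(\Lambda-\lambda)|w|^2},\qquad \hat Z(e)=\frac{\exp(\mathrm iw^{\mathrm T}\zeta-\Lambda w^{\mathrm T}w/2+\mu)}{(2\pi)^dh^{d/2}q(\xi)}\prod_{j=1}^NF_j. \tag{2}$$

With further draws $\hat A$ and $\hat\beta$ at time $s$, the latter taken at $x$, set

$$\hat H(e)=\hat Z(e)\left[-\frac{w^{\mathrm T}\{\hat A(x)-\hat A(y)\}w}{2h}-\frac{\mathrm iw^{\mathrm T}\hat\beta}{\sqrt h}\right]. \tag{3}$$

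*Lemma 1.* The complex variables $\hat Z$ and $\hat H$ have means $Z$ and $H$. There is a constant $C_1$ such that, almost surely,

$$|\hat Z(e)|\leqslant C_1G(e),\qquad|\hat H(e)|\leqslant C_1h^{\gamma-1}G(e).$$

### 3.2. The parametrix remainder

From now on assume that $C_1h_*^\gamma/\gamma\leqslant\frac14$. The following algorithm estimates $p(e)-Z(e)$.

*Step 1*: with probability $1-h^{\gamma/2}$, return $\hat R=0$.

*Step 2*: draw $k\geqslant1$ with probability $2^{-k}$, and put $h_j=hU_j^{1/\gamma}$ for independent uniform variables $U_1,\dots,U_k$. If $h_0:=h-\sum_{j=1}^kh_j\leqslant0$, return $\hat R=0$.

*Step 3*: cut $e$ into consecutive edges $e_0,\dots,e_k$ of durations $h_0,\dots,h_k$, taking the intermediate states from a Brownian bridge with variance parameter $\kappa$.

*Step 4*: using independent estimators on these edges, return

$$\hat R=h^{-\gamma/2}\left(\frac{2h^\gamma}{\gamma}\right)^kG(e)\operatorname{Re}\left\{\frac{\hat Z(e_0)}{G(e_0)}\prod_{j=1}^k\frac{h_j^{1-\gamma}\hat H(e_j)}{G(e_j)}\right\}.$$

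*Lemma 2.* The density $p$ has a version that is continuous in $y$, satisfies the Chapman–Kolmogorov equation on every edge and is at most $2C_1G$. Moreover,

$$\mathbb E(\hat R)=p(e)-Z(e),\qquad|\hat R|\leqslant\frac{2C_1^2}{\gamma}h^{\gamma/2}G(e).$$

The number of steps has an exponential tail, uniformly over edges with $|\zeta|$ below any fixed bound.

## 4. Retrospective exact sampling

Define

$$Z^+=(\Lambda/\lambda)^d\mathcal N_\Lambda,\qquad Z^-=(\lambda/\Lambda)^d\mathcal N_\lambda,\qquad g=C_2\mathcal N_\kappa+\tfrac18\mathcal N_{2\kappa},$$

where $C_2=\max\{2C_1,2^{d+1}(\Lambda/\lambda)^d\}$. Then $p\leqslant g$ and $2Z^+\leqslant g$.

A point $(r,z)$ with $s<r<t$ splits $e$ into two edges $e'$ and $e''$. Put $g_r(e)=\int g(e')g(e'')\,\mathrm dz$. The density $g(e')g(e'')/g_r(e)$ of $z$ is an explicit mixture of four Gaussian laws, and

$$g_r(e)\leqslant(C_2+\tfrac18)^2(2\pi\kappa h)^{-d/2}. \tag{4}$$

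At the midpoint $\bar r=(s+t)/2$ we have

$$g_{\bar r}=C_2^2\mathcal N_\kappa+\tfrac14C_2\mathcal N_{3\kappa/2}+\tfrac1{64}\mathcal N_{2\kappa}.$$

The last term dominates for large $|\zeta|$. We can therefore fix a constant $\zeta_*$ such that

$$g_{\bar r}(e)\leqslant\tfrac14g(e)\qquad\text{whenever }|\zeta|>\zeta_*. \tag{5}$$

An edge is *local* if $|\zeta|\leqslant\zeta_*$. By lemma 2 we may decrease $h_*$ so that

$$|\hat R|\leqslant\tfrac12Z^-(e)\qquad\text{on every local edge.} \tag{6}$$

### 4.1. Local edges

We need an event of probability $p(e)/g(e)$. The signed estimator (2) will not give one. Instead we write the Gaussian density as a ratio of positive integrals:

$$Z(e)=\frac{\Psi(0)^2}{(2\pi)^dh^{d/2}\,\Psi(\zeta)},\qquad\Psi(z)=\int\exp(-\tfrac12\xi^{\mathrm T}\bar a\xi+\xi^{\mathrm T}z)\,\mathrm d\xi. \tag{7}$$

A *trial at $z$* draws $\xi\sim N(z/\lambda,I/\lambda)$ and $N\sim\mathrm{Po}\{(\Lambda-\lambda)|\xi|^2/2\}$. It then tosses $N$ coins, whose probabilities of heads are the $F_j$ of expression (2) with $w$ replaced by $\xi$. These probabilities lie in $[\delta,1-\delta]$. The trial *passes* if all its coins show heads. It is *empty* if $N=0$, in which case it passes.

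The *local test* is as follows. The repetition in step 2 is the mechanism of the two-coin algorithm (Gonçalves *et al.*, 2017).

*Step 1*: reject with probability $1-2Z^+(e)/g(e)$.

*Step 2*: run two trials at 0 and reject unless both pass. Then run trials at $\zeta$ until one passes, and reject unless that trial is empty.

*Step 3*: if exactly three trials were run and all were empty, generate $\hat R$ and accept with probability $\frac12+\hat R/\{2Z^-(e)\}$. Otherwise accept with probability $\frac12$.

*Lemma 3.* On a local edge this test accepts with probability $p(e)/g(e)$, and its number of steps has an exponential tail. Also, $p(e)\geqslant Z^-(e)/2$.

### 4.2. General edges and skeletons

A *skeleton* is a finite chain of consecutive local edges. The *edge test* takes any edge $e$ and either rejects or returns a skeleton joining its end points.

*Step 1*: if $e$ is local, run the local test and, on acceptance, return $e$.

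*Step 2*: if $e$ is not local, reject with probability $1-g_{\bar r}(e)/g(e)$. Otherwise draw a midpoint state with density $g(e')g(e'')/g_{\bar r}(e)$.

*Step 3*: apply the edge test to $e'$ and to $e''$. If both accept, return the two skeletons joined together; otherwise reject.

The recursion is that of Blanchet *et al.* (2026). What matters here is that we keep its intermediate points.

Let $\mathbb M_e$ be the unnormalized bridge measure of $e$, which has total mass $p(e)$ (Appendix A.2). To *fill in* a skeleton means to place independent bridges, with laws $\mathbb M_{e_j}/p(e_j)$, on its edges $e_j$. This is only a device for the analysis and is never carried out.

*Lemma 4.* If the edge test is run and an accepted skeleton is filled in, the resulting sub-probability law on paths is $\mathbb M_e/g(e)$. The number of steps has an exponential tail, uniformly over all edges.

### 4.3. Three operations

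The algorithm is assembled from the following operations.

(a) *Extension* from $(s,x)$ to time $t$. Draw $y$ with density $g(e)/(C_2+\frac18)$ and run the edge test on $e$. Repeat until it accepts.

(b) *Pinning* from $(s,x)$ to a given point $(t,y)$. Run the edge test once. If it rejects, the construction fails.

(c) *Reading* a skeleton at time $r$. If $r$ is one of its times, return the stored state. Otherwise find the edge $e$ that contains $r$, draw $z$ with density $g(e')g(e'')/g_r(e)$ and run the edge test on $e'$ and $e''$. Repeat until both accept. Replace $e$ by the two new skeletons and return $z$.

Every edge of a skeleton is local. Hence, by lemma 3 and inequality (4), the success probability $p(e)/g_r(e)$ of an attempt in (c) is bounded below by a positive constant. This bound holds for every $r$ and whatever has been read before.

### 4.4. The exact algorithm

We now let the past be random. Choose a grid $0=u_0<\dots<u_k=T$ of mesh at most $h_*$. Build a skeleton on each grid interval in turn, by extension or by pinning.

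Whenever a draw needs a value of the path at a positive time, it obtains that value by the reading operation. Since $h_*\leqslant\tau$, an operation on one grid interval reads only earlier intervals. Points that are added to an earlier skeleton are kept, even if the proposal which asked for them is later rejected.

Write $\mathbb M^\omega_e$ for the bridge measure on a grid interval when the earlier path is $\omega$. Let $\nu_k$ be the sub-probability law on paths that is obtained by composing the kernels

$$\int\mathbb M_e^\omega\,\mathrm dy\quad\text{(extended intervals)},\qquad\mathbb M_e^\omega/g(e)\quad\text{(pinned intervals)}. \tag{8}$$

If every interval is extended, $\nu_k$ is the law of $X$ on $[0,T]$.

A *client* is a randomized program that starts when the construction succeeds, receives the states at the grid points and then requests values of the path. In its *ideal execution* the construction is replaced by a draw from $\nu_k$, with the missing mass representing failure, and requests are answered from the path drawn.

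*Lemma 5.* Suppose that the number of steps of a client has an exponential tail in its ideal execution. Then the success indicator and the client's whole history have the same joint law in the real and ideal executions. The total number of steps in the real execution has an exponential tail, whose constants depend additionally only on $k$ and on the tail constants of the client.

*Theorem 1.* Assume condition 1, and let $T>0$. There is an algorithm which returns the values of the solution of equation (1) at $m$ times in $[0,T]$ with exactly the correct joint law. Each time may be chosen in the light of the earlier answers.

(a) The number of steps has an exponential tail, with constants that also depend on $\tau$, $T$ and $m$.

(b) If $A$ does not depend on the values read from the path, the expected number of steps is at most $C(1+T+m)$, where $C$ also depends on $\tau$ but not on $T$ or $m$.

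## 5. The acceptance method

Choose a grid of mesh at most $h_*$ which contains $t_1,\dots,t_n$ and ends at $t_n$. Pin the interval that ends at $t_j$ to the observed value $y_j$, and call the edge tested there $e_j$. Extend all other intervals. Define

$$W=\mathbb I[\text{all }n\text{ pinning operations succeed}]\,\prod_{j=1}^ng(e_j). \tag{9}$$

If $h_j$ is the duration of $e_j$, then

$$0\leqslant W\leqslant W_{\max}:=\prod_{j=1}^n(C_2+\tfrac18)(2\pi\kappa h_j)^{-d/2}.$$

To fix a version of the likelihood, let $L(\theta)$ be the total mass of the composition (8) with the divisors $g(e)$ omitted. Integrating a pinned kernel $\mathbb M_e^\omega$ over its end point gives the conditional law of the process on that interval. By Tonelli's theorem, $L$ is therefore a joint density of $(X_{t_1},\dots,X_{t_n})$. For $J=0$ it is the usual product of transition densities.

### 5.1. The simultaneous acceptance method

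Under condition 2, the algorithm for $W$ involves $\theta$ only through the probabilities of two kinds of coin: those of the trials, and that in step 3 of the local test. Running it with common random numbers for all $\theta$ would give a discontinuous function. Reweighting a single run by likelihood ratios would give no almost sure bound.

Instead we follow both outcomes of a coin whenever nearby parameter values could disagree about it. This extends the thinning and averaging of Beskos *et al.* (2006), section 5.1, and is akin to the use of upper and lower processes in perfect simulation (Kendall and Møller, 2000).

Consider any randomized algorithm with output in $[0,W_{\max}]$ in which $\theta$ acts only through tosses of coins. Suppose that

(a) given any history, the probability of heads $c(\theta)$ lies in $[\delta_0,1-\delta_0]$, where $\delta_0>0$,

(b) the functions $c$ have a known common modulus of continuity on the compact set $\Theta$ and

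(c) the number of steps $N$ satisfies $P_\theta(N>l)\leqslant C\mathrm e^{-\varepsilon l}$ for every $\theta$.

Put $\eta=\delta_0\min(1,\mathrm e^{\varepsilon/2}-1)$. Cover $\Theta$ by finitely many open balls, with centres $\theta_i\in\Theta$, such that every $c$ is within $\eta$ of $c(\theta_i)$ on the $i$th ball. Let $\{\varphi_i\}$ be a smooth partition of unity subordinate to this cover.

For each $i$, run the algorithm with every such toss replaced by the following rule, in which $c_i=c(\theta_i)$.

(i) With probability $c_i-\eta$, continue as for heads.

(ii) With probability $1-c_i-\eta$, continue as for tails.

(iii) With probability $2\eta$, copy the current state and continue both ways independently. Give the heads branch the weight $\{c(\theta)-c_i+\eta\}/(2\eta)$ and the tails branch the complementary weight.

This generates a tree $\Xi_i$ without reference to $\theta$. Let $\hat L_i(\theta)$ be the sum, over its leaves, of the output multiplied by the product of the weights on the way to that leaf. Set

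$$\hat L(\Xi,\theta)=\sum_i\varphi_i(\theta)\hat L_i(\theta),\qquad\Xi=(\Xi_i). \tag{10}$$

*Lemma 6.* Under assumptions (a)–(c), the trees are almost surely finite. The function (10) is continuous, takes values in $[0,W_{\max}]$ and, at each $\theta$, has the same mean as the output of the original algorithm. Its expected cost is finite if the work at a node is bounded by a polynomial in the depth of the node.

*Theorem 2.* Assume condition 1, and fix the observation times and values.

(a) For each $\theta$, the estimator (9) satisfies $\mathbb E(W)=L(\theta)$ and $0\leqslant W\leqslant W_{\max}$. Its number of steps has an exponential tail. The tail constants depend on the grid, but not on $\theta$ or on the observed values.

(b) Assume also condition 2. There is an almost surely finite random element $\Xi$, whose law does not depend on $\theta$, such that

$$\mathbb E\{\hat L(\Xi,\theta)\}=L(\theta),\qquad0\leqslant\hat L(\Xi,\theta)\leqslant W_{\max}\qquad\text{for all }\theta\in\Theta,$$

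and $\theta\mapsto\hat L(\Xi,\theta)$ is almost surely continuous. It is $r$ times continuously differentiable if $A$ and $\beta$ are so in $\theta$. Generating $\Xi$ and evaluating $\hat L$ at any $\theta$ have finite expected cost.

Part (a) needs no continuity in $\theta$. It therefore allows the delays themselves to be unknown, and it supplies the estimator that is required by pseudo-marginal sampling (Andrieu and Roberts, 2009). Part (b) extends the consistency result of Beskos *et al.* (2009) to delay equations.

*Corollary 1.* Under conditions 1 and 2, $L$ is continuous, and averages of independent copies of $\hat L$ converge to $L$ uniformly on $\Theta$, almost surely. If $L$ has a unique maximizer, any maximizers of these averages converge to it almost surely.

## 6. Conclusions

The simultaneous acceptance method does not depend on the Markov property, on a reduction to unit variance or on exact evaluation of the coefficients. For bounded elliptic equations whose diffusion matrix is Hölder continuous in the present state, it extends to measurable dependence on the past through delays that are bounded away from 0.

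Several questions remain. When the diffusion matrix has memory, one reading typically causes several earlier readings, and we have no polynomial bound on the cost in the horizon. The estimator (9) requires all $n$ pinning operations to succeed, so its relative variance may grow exponentially with $n$; long series would call for resampling. A discrete delay can be treated as a parameter in theorem 2(a), but not in theorem 2(b). Finally, delays that accumulate at 0 destroy the conditional Markov structure on which the skeleton depends.

## Appendix A: Background material

### A.1. The method of steps

Suppose that $a(s,x)$ and $b(s,x)$ are bounded and measurable, and that $a$ is uniformly positive definite and continuous in $x$, uniformly in $s$. Then the martingale problem is well posed from every starting point, and its solution is Markov (Stroock and Varadhan (1979), theorem 7.2.1).

Under condition 1 this applies on $[u,u+\tau]$ once the path up to $u$ is fixed. Conditioning and concatenating solutions, as in section 6.1 of that book, gives a unique weak solution of equation (1). Its conditional law on $[u,u+\tau]$ given the past is this Markov law.

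### A.2. Bridge measures

Cut an edge $e$ at finitely many times, and give the intermediate states the unnormalized density $\prod_jp(e_j)$. By lemma 2 these distributions are consistent and have mass $p(e)$.

If $p(e)>0$, the bound $p\leqslant2C_1G$ dominates their normalized two-point marginals by a fixed multiple of those of a Brownian bridge. Kolmogorov's continuity criterion then gives a measure $\mathbb M_e$ on continuous paths. If $p(e)=0$, put $\mathbb M_e=0$. These measures are measurable in $e$ and in the earlier path, because the series (13) below is.

Comparing finite dimensional distributions shows that, for any splitting time,

$$\mathbb M_e=\int\mathbb M_{e'}\otimes\mathbb M_{e''}\,\mathrm dz, \tag{11}$$

where $\otimes$ denotes concatenation. Likewise $\int\mathbb M_e\,\mathrm dy$ is the law of the diffusion started at $(s,x)$.

### A.3. Random sums

Suppose that a program performs $N$ operations with costs $c_1,c_2,\dots$. Assume that $N$ has an exponential tail, and that each $c_j$ has a uniform exponential tail given the past at the start of operation $j$. Then the total cost has an exponential tail, and no independence is needed.

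Indeed, set $c_j=0$ for $j>N$ and choose $\varepsilon',C'>0$ with $\mathbb E(\mathrm e^{\varepsilon'c_j}\mid\text{past})\leqslant\mathrm e^{C'}$. Then

$$P\Big(\sum_jc_j>l\Big)\leqslant P(N>l')+\exp(C'l'-\varepsilon'l),$$

and we take $l'=\lfloor\varepsilon'l/(2C')\rfloor$.

## Appendix B: Proofs of main results

### B.1. Proof of lemma 1

Fourier inversion and a shift of the contour give

$$Z(e)=(2\pi)^{-d}h^{-d/2}\int\exp(\mathrm iw^{\mathrm T}\zeta-\tfrac12w^{\mathrm T}\bar aw)\,\mathrm d\xi. \tag{12}$$

The matrix $\bar a$ does not depend on $x$. Differentiating before the shift shows that $\nabla_x$ and $\nabla_x^2$ insert the factors $-\mathrm iw/\sqrt h$ and $-ww^{\mathrm T}/h$ in the integrand. Given $\xi$,

$$\mathbb E\Big(\mathrm e^{\mu}\prod_{j=1}^NF_j\Big)=\exp\{\mu\,\mathbb E(F_1)\}=\exp\{\tfrac12w^{\mathrm T}(\Lambda I-\bar a)w\}.$$

This proves unbiasedness, once the bounds below have justified the integrations.

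Since $\|\Lambda I-\hat A_j\|\leqslant\Lambda-2\lambda$, we have $|F_j|\leqslant1-\delta$. Also,

$$\operatorname{Re}\left(\mathrm iw^{\mathrm T}\zeta-\tfrac12\Lambda w^{\mathrm T}w+\mu\right)=-\frac{\lambda|\xi|^2}{2}-\frac{|\zeta|^2}{2\Lambda}+\frac{(2\Lambda-\lambda)|\zeta|^2}{8\Lambda^2}\leqslant-\frac{\lambda|\xi|^2}2-\frac{|\zeta|^2}{4\Lambda}.$$

The factor before the product in $\hat Z$ therefore has modulus at most

$$Ch^{-d/2}\exp\left(-\frac{\lambda|\xi|^2}{4}-\frac{|\zeta|^2}{4\Lambda}\right)\leqslant C'(1+|w|)^{-3}G(e).$$

Next,

$$\|\hat A(x)-\hat A(y)\|\leqslant\min(\Lambda,K|x-y|^\alpha)\leqslant(\Lambda K)^{1/2}h^\gamma|\zeta|^{\alpha/2}.$$

We have $|\zeta|\leqslant2\Lambda|w|$ and $h^{-1/2}\leqslant h^{\gamma-1}$. Hence the square bracket in equation (3) can be written as $C''h^{\gamma-1}(1+|w|)^3F_0$, with $|F_0|\leqslant1-\delta$.

Both bounds follow with $C_1=C'\max(1,C'')$. They remain valid if all of $F_0,F_1,\dots,F_N$ are replaced by 1.

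### B.2. Proof of lemma 2

The first assertion is the parametrix construction (Friedman, 1964). We include the argument because our coefficients are only measurable in time.

Let $\mathcal L_r$ be the generator at time $r$. For continuous, compactly supported $\phi$, put

$$f(r,z)=\int Z(r,z;t,y)\phi(y)\,\mathrm dy.$$

By the uniform continuity of $a$ in space, $f(r,\cdot)\to\phi$ uniformly as $r\uparrow t$. Away from $t$, the function $f$ and its spatial derivatives are bounded and Lipschitz in $r$. For almost every $r$,

$$(\partial_r+\mathcal L_r)f(r,z)=\int H(r,z;t,y)\phi(y)\,\mathrm dy.$$

Itô's formula applies to such a function, by mollification in time. Lemma 1 gives $\int|H(r,z;t,y)|\,\mathrm dy\leqslant C_1(t-r)^{\gamma-1}$, so we may let $r\uparrow t$. It follows that $X_t$ has a density satisfying $p=Z+p*H$ for almost every $y$, where $*$ denotes integration over an intermediate time and state.

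Iterate this identity. After $k$ iterations the remainder has $L^1(\mathrm dy)$ norm at most $(C_1h^\gamma/\gamma)^k\leqslant4^{-k}$. Hence

$$p=\sum_{k\geqslant0}Z*H^{*k},\qquad|Z*H^{*k}|\leqslant C_1(C_1h^\gamma/\gamma)^kG. \tag{13}$$

The bound follows from the Chapman–Kolmogorov equation for $G$, on integrating each of the last $k$ durations over $(0,h)$. In particular $p\leqslant2C_1G$.

Each term is continuous in $y$. The part of the integral in which the last duration exceeds $\epsilon$ is continuous by dominated convergence, and the rest is $O(\epsilon^\gamma)$ uniformly in $y$. The series converges uniformly in $y$, and we take it as our version of $p$. Both sides of the Chapman–Kolmogorov equation are then continuous in $y$, so the equation holds everywhere.

In the algorithm, $h_j$ has density $\gamma h_j^{\gamma-1}/h^\gamma$ on $(0,h)$, and the intermediate states have density $\prod_jG(e_j)/G(e)$. The weights in step 4 cancel these densities and the probabilities $2^{-k}$ and $h^{\gamma/2}$. Thus $\mathbb E(\hat R)$ is the sum of the terms with $k\geqslant1$ in equation (13). Lemma 1 gives

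$$|\hat R|\leqslant h^{-\gamma/2}C_1(2C_1h^\gamma/\gamma)^kG(e),$$

and the right-hand side is largest at $k=1$.

Finally, condition on $k$ and on the durations. For the Brownian bridge, $\sum_j|\zeta(e_j)|^2$ has the law of $|\zeta(e)|^2+\kappa\chi^2_{kd}$. The squared norms of the $k+1$ vectors $\xi$ sum to an independent multiple of $\chi^2_{(k+1)d}$. The total Poisson mean is a fixed linear combination of these two sums. For bounded $|\zeta(e)|$ and small $\varepsilon$, the number of steps $S$ therefore satisfies $\mathbb E(\mathrm e^{\varepsilon S}\mid k)\leqslant C(3/2)^k$. This is summable against $2^{-k}$.

### B.3. Proof of lemma 3

Equation (7) follows from

$$\Psi(z)=(2\pi)^{d/2}(\det\bar a)^{-1/2}\exp(\tfrac12z^{\mathrm T}\bar a^{-1}z).$$

Let $\Psi_\lambda$ and $\Psi_\Lambda$ be the same integral with $\bar a$ replaced by $\lambda I$ and $\Lambda I$.

Given $\xi$, a trial passes with probability $\exp\{-\frac12\xi^{\mathrm T}(\bar a-\lambda I)\xi\}$ and is empty with probability $\exp\{-\frac12(\Lambda-\lambda)|\xi|^2\}$. A trial at $z$ thus has

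$$P(\text{pass})=\frac{\Psi(z)}{\Psi_\lambda(z)},\qquad P(\text{empty})=\frac{\Psi_\Lambda(z)}{\Psi_\lambda(z)}.$$

The first passing trial at $\zeta$ is empty with probability $\Psi_\Lambda(\zeta)/\Psi(\zeta)$. Hence step 2 is survived with probability

$$\frac{\Psi(0)^2}{\Psi_\lambda(0)^2}\,\frac{\Psi_\Lambda(\zeta)}{\Psi(\zeta)}=\frac{Z}{Z^+}.$$

The smaller event that the first three trials are all empty has probability

$$\frac{\Psi_\Lambda(0)^2}{\Psi_\lambda(0)^2}\,\frac{\Psi_\Lambda(\zeta)}{\Psi_\lambda(\zeta)}=\frac{Z^-}{Z^+}.$$

By inequality (6), the probability that is used in step 3 lies in $[\frac14,\frac34]$. The overall probability of acceptance is

$$\frac{2Z^+}{g}\left(\frac{Z}{2Z^+}+\frac{Z^-}{Z^+}\,\frac{p-Z}{2Z^-}\right)=\frac pg.$$

The inclusion of the two events gives $Z\geqslant Z^-$, and inequality (6) then gives $p\geqslant Z^-/2$.

On a local edge the probability of an empty trial is bounded below, so the number of trials has an exponential tail. In each trial the Poisson mean is a multiple of $|\xi|^2$, where $\xi$ is Gaussian with bounded mean. The cost of a trial therefore has an exponential tail. Lemma 2 and Appendix A.3 complete the proof.

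### B.4. Proof of lemma 4

By inequality (5), a call of the edge test makes two further calls with conditional probability at most $\frac14$, and otherwise makes none. The number of calls is dominated by the size of a subcritical branching process with at most two offspring. It has an exponential tail and mean at most 2. Lemma 3 and Appendix A.3 give the bound on the steps.

Let $Q_e$ be the filled-in sub-probability law, and let $Q'_e=\mathbb M_e/g(e)$. Both have mass at most 1. They agree on local edges by lemma 3. On any other edge, the algorithm gives

$$Q_e=\int\frac{g(e')g(e'')}{g(e)}\,Q_{e'}\otimes Q_{e''}\,\mathrm dz,$$

and equation (11) gives the same identity for $Q'$.

Let $\Delta\leqslant2$ be the supremum over all edges of the total variation norm of $Q_e-Q'_e$. Inequality (5) yields $\Delta\leqslant\frac14\times2\Delta$. Hence $\Delta=0$.

### B.5. Proof of lemma 5

We first treat one grid interval, with the earlier path fixed.

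By lemma 4, one attempt at extension produces the filled-in sub-probability law $\int\mathbb M_e\,\mathrm dy/(C_2+\frac18)$. It succeeds with probability $(C_2+\frac18)^{-1}$, so extension produces the first kernel in expression (8). Pinning produces the second.

One attempt at reading within a local edge $e$ produces, by lemma 4 and equation (11),

$$\frac1{g_r(e)}\int\mathbb M_{e'}\otimes\mathbb M_{e''}\,\mathrm dz=\frac{\mathbb M_e}{g_r(e)}.$$

After repetition until success, the filled-in law on $e$ is again $\mathbb M_e/p(e)$. The value returned is the value of this filled-in path at time $r$.

Thus reading and then filling in has the same law, jointly for the answer and the path, as filling in and then evaluating at $r$. This holds for each skeleton and each $r$, and every operation uses fresh randomness. By induction on the number of requests, any adaptive sequence of answers has the law of values read from a single filled-in path.

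The success probability of an attempt at extension or reading is bounded below. Lemma 4 and Appendix A.3 therefore show that each operation has a uniform exponential tail for its steps, conditionally on everything before it. Here each request that it makes to the fixed earlier path counts as one step.

We now use induction on $k$. For $k=0$ all requests concern the known initial path, and there is nothing to prove. Let $k\geqslant1$. Given a client for $k$ intervals, form an *enlarged client* for the first $k-1$ intervals as follows. It constructs the skeleton on $(u_{k-1},u_k]$ and, if this succeeds, runs the original client. It answers requests in $(u_{k-1},u_k]$ by the reading operation. It passes on all other requests, including those made by its own draws, which concern times at most $u_k-\tau\leqslant u_{k-1}$.

In the ideal execution of the enlarged client, condition on the path drawn from $\nu_{k-1}$. The single-interval argument applies, so the original client experiences exactly its ideal execution under $\nu_k$. In particular its number of steps has an exponential tail. The number of operations on the last interval exceeds this number by at most 1. By Appendix A.3, the enlarged client also has an exponential tail in its ideal execution.

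Apply the induction hypothesis to the enlarged client. Its real execution is the real execution of the original client with $k$ intervals, so both assertions follow.

### B.6. Proof of theorem 1

Take $k=\lceil T/h_*\rceil$ equal intervals and extend each of them. Exactness and part (a) follow from lemma 5, applied to the client that makes the $m$ requests.

For part (b), draws of $A$ require no reading. The path is then read only when $\hat\beta$ is needed in equation (3), which happens only after step 1 of the algorithm for $\hat R$ has been survived. A local test therefore makes at most $2Jh_*^{\gamma/2}$ requests on average.

For a fixed earlier path, the conditional mean number of local tests in one operation is bounded by a constant that does not depend on $h_*$. This follows from the bound of 2 on the mean number of calls in an edge test, and from the lower bounds on the success probabilities of attempts. Decrease $h_*$ so that each operation makes at most $\frac12$ requests in conditional mean.

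Let $n_i$ be the expected number of operations on the $i$th interval. It is finite by part (a). Regard the operations on intervals $i,\dots,k$, together with the original client, as a client for the first $i-1$ intervals. By lemma 5 we may compute expectations in its ideal execution. There the operations on interval $i$ make at most $n_i/2$ requests in mean, and take at most $Cn_i$ steps of their own.

Every operation is one of the $k$ extensions, or answers one of the $m$ external requests, or answers a request from another operation. Hence

$$\sum_in_i\leqslant k+m+\tfrac12\sum_in_i.$$

The expected number of steps is thus at most a constant multiple of $k+m$.

### B.7. Proof of lemma 6

Fix $i$. At a toss, the heads branch is present with probability $c_i+\eta$ and the tails branch with probability $1-c_i+\eta$. Each of these is at most $1+\eta/\delta_0\leqslant\mathrm e^{\varepsilon/2}$ times the corresponding probability under $\theta_i$. All other random steps keep their original laws.

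The expected number of nodes at depth $l$ is therefore at most

$$\mathrm e^{\varepsilon l/2}P_{\theta_i}(N\geqslant l)\leqslant C\mathrm e^{\varepsilon}\mathrm e^{-\varepsilon l/2}.$$

This remains summable after multiplication by any polynomial in $l$, which proves finiteness and the cost bound.

For $\theta$ in the $i$th ball, the two weights at a split lie in $[0,1]$ and sum to 1. Since the tree is finite, $\hat L_i(\theta)$ is a convex combination of outputs, with continuous coefficients.

At each toss, the expected weight passed to heads is

$$(c_i-\eta)+2\eta\,\frac{c(\theta)-c_i+\eta}{2\eta}=c(\theta),$$

and that passed to tails is $1-c(\theta)$. By induction on $l$, the expected weighted measure of histories of length $l$ equals their law under the original algorithm at $\theta$. Summing over the depth at which a history terminates shows that $\hat L_i(\theta)$ is unbiased. These properties pass to the convex combination (10).

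### B.8. Proof of theorem 2

The estimator $W$ is a function of the success indicator and the states at the grid points. By lemma 5,

$$\mathbb E(W)=\int\prod_{j=1}^ng(e_j)\,\mathrm d\nu_k.$$

The factors $g(e_j)$ cancel the divisors in expression (8), which leaves $L(\theta)$. The same lemma gives the tail bound. This proves part (a).

For part (b) we check the assumptions of lemma 6. The grid, the envelope, all proposal laws and all Poisson means are free of $\theta$. By condition 2, so are the marks and the reading times. Values of $A$ and $\beta$ affect the algorithm only through the two kinds of coin named in Section 5.1. Assumption (c) is part (a).

A coin in a trial has probability $F_j\in[\delta,1-\delta]$. By the last sentence of Appendix B.1 and the choice of $h_*$ in inequality (6), a coin that uses $\hat R$ has probability

$$\tfrac12+\operatorname{Re}\Big(\chi\prod_{j=1}^{l}F^{(j)}\Big),\qquad|\chi|\leqslant\tfrac14.$$

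Here $\chi$ and $l$ are determined by the history and do not involve $\theta$. Each $F^{(j)}$ is one of the factors $F_0,F_1,\dots$ of Appendix B.1, and has modulus at most $1-\delta$. Thus assumption (a) holds with $\delta_0=\min(\delta,\frac14)$.

Write $\varpi=\varpi(|\theta-\theta'|)$. A factor of the form in expression (2) changes by at most $\varpi/(\Lambda-\lambda)$ when $\theta$ is replaced by $\theta'$. For $F_0$, the difference $D=A(\cdot;\theta)-A(\cdot;\theta')$ satisfies

$$\|D(x)-D(y)\|\leqslant2\min(\varpi,K|x-y|^\alpha)\leqslant2(K\varpi)^{1/2}|x-y|^{\alpha/2}.$$

So $F_0$ changes by at most $C(\varpi+\varpi^{1/2})$. A product of $l$ factors changes by at most $l(1-\delta)^{l-1}\leqslant1/\delta$ times the largest change in one factor. This gives assumption (b), uniformly over histories.

Copying the state or evaluating a coin probability at a node takes work that is polynomial in its depth. Lemma 6 now gives all of part (b) except differentiability. For that, note that each coin probability, and hence each $\hat L_i(\theta)$, is a polynomial in finitely many entries of $A$ and $\beta$ whose other arguments do not depend on $\theta$. The functions $\varphi_i$ are smooth.

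### B.9. Proof of corollary 1

Continuity of $L$ follows from theorem 2(b) by bounded convergence. Averages of independent, identically distributed, integrable elements of a separable Banach space converge almost surely in norm to their mean (Mourier, 1953). As in Beskos *et al.* (2009), apply this to $\hat L$ in $C(\Theta)$. Uniform convergence on a compact set to a continuous function with a unique maximizer implies convergence of the maximizers.
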